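# Provable Betweenness Ranking in Bounded-Degree Networks from Point-to-Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive error bound on betweenness centrality says nothing about the order of the nodes whose centrality lies below that error. This paper asks for an *ε-ranking*, which correctly orders every two nodes whose centralities differ by a factor of more than $1+\epsilon$, however small they are. Brandes' algorithm gives one in about $n^2$ time on a sparse network with $n$ nodes.

For networks of bounded degree, we give a randomized reduction from ε-ranking to point-to-point queries for the length and the number of shortest paths. With constant $\epsilon$, it ranks all nodes in $\tilde O(n^{5/3}w^{1/3})$ time, given a tree decomposition of width $w$. This is truly subquadratic for every $w\le n^{1-\Omega(1)}$. For directed bounded-degree networks with polynomially bounded integer lengths the reduction has a converse: ranking is truly subquadratic if and only if answering $n$ such queries, with approximate counts, is. A second algorithm ranks any $k$ target nodes in $\tilde O((n+k\sqrt n)\,w^3)$ time. Under the Orthogonal Vectors hypothesis, the term $k\sqrt n$ is optimal up to subpolynomial factors, already for undirected unweighted networks of degree four and polylogarithmic treewidth.

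## I. Introduction

Betweenness centrality is mostly used to put nodes in order, yet the standard sampling algorithms bound an additive error. Thai, Thai, Vu and Dinh [1] documented the consequences. On a road network of the United States, a leading sampler wrongly returned zero for 78% of the tested nodes. Their SaPHyRa framework evaluates the 2-hop paths through the target nodes exactly and samples the other paths. This removes the false zeros and improves the measured rank correlation, but the guarantee remains additive.

Their work raises two questions. Can a fast algorithm guarantee the *ranking*? How much time is saved by ranking only a *subset*? We study both for networks of bounded degree, such as road networks and meshes.

The starting point is that the 2-hop paths locate every large contribution to a node's centrality. Any pair of endpoints that contributes to a node can be reached from a 2-hop pair, one step at a time, through pairs that contribute at least as much. A local search therefore finds the largest contributions, and what remains has small relative variance.

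The contributions are as follows. The upper bounds assume constant maximum degree and, as in the analysis of Brandes' algorithm, unit-cost arithmetic. They allow directed edges, positive lengths and any number of tied shortest paths.

- **Ranking reduces to routing.** If the length and number of shortest paths between two nodes can be found in time $q$, then $k$ targets can be ε-ranked in $\tilde O((n^4kq/\epsilon^2)^{1/3})$ time (Theorem 5). Given a suitable separator decomposition, the whole network is ranked in truly subquadratic time (Corollary 6). No planarity or excluded minor is needed.
- **Each target costs $\sqrt n$ at small treewidth.** Given a tree decomposition of width $w$, any $k$ targets can be ε-ranked in $\tilde O((n+k\sqrt n)w^3/\epsilon^5)$ time (Theorem 10).
- **This cost is optimal.** Under the Orthogonal Vectors (OV) hypothesis, for $k=n^\gamma$ with $1/2<\gamma\le1$, the term $k\sqrt n$ admits no polynomial improvement at polylogarithmic treewidth (Theorem 11).
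- **Routing reduces to ranking.** On directed bounded-degree networks with polynomially bounded integer lengths, ranking all nodes is subquadratically equivalent to finding the distances and approximate path counts of $n$ given pairs (Theorem 12).

**Organization.** Section II defines the problem and the queries. Section III presents the general reduction, and Section IV the algorithm for subsets. Section V proves the lower bound and the equivalence.

**Related work.** Brandes' exact algorithm [2] runs one search from every node. The adaptive sampler of Bader et al. [3] saves searches for nodes of high centrality. Geisberger et al. [4] improve the estimates of unimportant nodes empirically. The path samplers of [5]–[8] bound the additive error, or the relative error of the most central nodes. For the least central nodes, these guarantees do not improve on exact computation.

Under the Strong Exponential Time Hypothesis (SETH), the exact betweenness of one node requires $n^{2-o(1)}$ time in sparse networks [10]. Exact computation remains this hard at maximum degree three [11]. Abboud, Grandoni and Vassilevska Williams [9] rule out any finite approximation factor in truly subquadratic time for weighted sparse networks of unbounded degree. They also show that, in dense networks, approximating the betweenness of a node is subcubically equivalent to the diameter. Theorem 12 gives a different counterpart at bounded degree, namely a counting version of the $n$-pairs shortest paths problem studied in [17].

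Several ingredients are borrowed. The division into exact and approximate subspaces is from [1]. The estimator of Section III-B is the zero-covariance edge estimator of Klusowski and Wu [12], applied to a real matrix. Lemma 9 treats set sizes scale by scale, in the spirit of Goldreich and Ron [13]. The query structures of Lemma 1 are standard [15], [16].

## II. Preliminaries

Let $G=(V,E)$ be a simple directed graph with $n$ nodes and positive edge lengths. An undirected edge stands for two opposite edges. Every node has at most $\Delta$ neighbors, where $\Delta\ge2$ is a constant.

The notation $\tilde O$ hides factors polylogarithmic in $n$. Running times are expected times. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any fixed $c$. We assume $1/n\le\epsilon\le1$, since for smaller $\epsilon$ Brandes' algorithm meets all our bounds.

### A. Ranking a subset with a guarantee

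Let $d(s,t)$ be the distance from $s$ to $t$, let $\sigma_{st}$ be the number of shortest paths, and let $P_{st}$ be a uniformly random one. If $t$ is unreachable, every event about $P_{st}$ has probability zero. Define

$$M_v(s,t)=\Pr[v\text{ is an inner node of }P_{st}],\qquad B(v)=\sum_{s,t}M_v(s,t).$$

Thus $B(v)$ is the betweenness of $v$ without normalization.

Let $A\subseteq V$ be a set of $k$ targets. An *ε-estimation* gives a value in $(1\pm\epsilon)B(v)$ for every $v\in A$. An *ε-ranking* is an ordering of $A$ in which $u$ precedes $v$ whenever $B(u)>(1+\epsilon)B(v)$. Sorting an $(\epsilon/3)$-estimation gives an ε-ranking.

This guarantee also controls the objective of [1]. Suppose that $c_v$ other targets have centrality within a factor $1+\epsilon$ of $B(v)$. An ε-ranking displaces $v$ by at most $c_v$ positions, so its Spearman correlation with the true ranking is at least $1-6\sum_vc_v^2/(k(k^2-1))$.

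We use Brandes' accumulation [2] with weights. Given $s$ and real numbers $b_t$, the sums $D(v)=\sum_tb_tM_v(s,t)$ satisfy

$$D(v)=\sum_{u}\frac{\sigma_{sv}}{\sigma_{su}}\,\bigl(b_u+D(u)\bigr)\qquad(v\ne s),$$

where $u$ ranges over the successors of $v$ on shortest paths from $s$. One *Brandes pass* computes all these sums in $\tilde O(n)$ time. A pass in the reversed graph sums over the sources for a fixed $t$.

### B. Path queries

A *path query* returns $K(s,t)=(d(s,t),\sigma_{st})$. Three queries determine $M_v(s,t)$ for $s,t\ne v$. It equals $\sigma_{sv}\sigma_{vt}/\sigma_{st}$ if $d(s,v)+d(v,t)=d(s,t)<\infty$, and zero otherwise.

We combine (length, count) pairs in two ways. The product $\otimes$ adds lengths and multiplies counts. The sum $\oplus$ keeps the pair of smaller length, and adds the counts on a tie.

An *elimination forest* is a rooted forest on $V$ in which the ends of every edge of $G$ are ancestor and descendant. A node counts as its own ancestor, and the *depth* $L$ is the largest number of ancestors of a node. Write $V_c$ for the set of descendants of $c$. Every path has a unique *top*, a node $c$ on it such that the path lies in $V_c$. Recursively removing centroid bags turns a tree decomposition of width $w\ge1$ into an elimination forest of depth $O(w\log n)$.

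For $0<\alpha<1$, an *$(r,\alpha)$-division* is a set $X$ of $O(n/r^{1-\alpha})$ nodes such that each component of $G-X$ has at most $r$ nodes and $O(r^\alpha)$ neighbors in $X$. Components ignore edge directions. Such divisions arise from recursive separators of size $O(n^\alpha)$, as in Frederickson's construction for planar graphs [14], where $\alpha=1/2$.

**Lemma 1.** *Path queries can be answered*

1. *in $O(L)$ time after $\tilde O(nL)$ preprocessing, given an elimination forest of depth $L$;*
2. *in $O(r^\alpha)$ time after $\tilde O(n^2/r^{1-\alpha}+nr)$ preprocessing, given an $(r,\alpha)$-division.*

*Proof.* (1) Let $K_c$ denote $K$ in the induced graph $G[V_c]$. Store $K_c(\cdot,c)$ and $K_c(c,\cdot)$ for every $c$, noting that $\sum_c|V_c|\le nL$. Classifying shortest paths by their top gives

$$K(s,t)=\bigoplus_cK_c(s,c)\otimes K_c(c,t),$$

where $c$ ranges over the common ancestors of $s$ and $t$.

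(2) Store $K(s,c)$ for all $s\in V$ and $c\in X$. Let $C$ be a component of $G-X$. For $t\in C$ and $u$ in or adjacent to $C$, store the pair $K_C(u,t)$ for the paths whose nodes after $u$ all lie in $C$. Classify paths to $t\in C$ by their last node outside $C$. Then $K(s,t)$ is the $\oplus$-sum of $K(s,c)\otimes K_C(c,t)$ over the neighbors $c$ of $C$, together with $K_C(s,t)$ if $s\in C$. ∎

## III. Sample Space Partitioning with Path Queries

The samples are ordered pairs $(s,t)$. Each target $v$ receives its own exact subspace, of size at most a parameter $\theta\ge9$. All targets share one random sample.

For Theorem 12 we allow inexact queries. Throughout this section, *evaluating* a pair returns a value

$$\tilde M_v(s,t)\in(1\pm\eta)M_v(s,t),\qquad 0\le\eta\le\theta^{-1/2}.$$

### A. Exact subspace

Fix $v$ and consider pairs of nodes other than $v$. A *seed* is a pair $(x,y)$ with edges $x\to v\to y$. The *extensions* of $(s,t)$ are the pairs $(s',t)$ with an edge $s'\to s$ and the pairs $(s,t')$ with an edge $t\to t'$.

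**Lemma 2.** *If $M_v(s,t)>0$, then some sequence of extensions leads from a seed to $(s,t)$, and every pair in it has value at least $M_v(s,t)$.*

*Proof.* Suppose that $t$ is not an out-neighbor of $v$. Condition on the node $t'$ that precedes $t$ on $P_{st}$. Then $t'\ne v$, and the path up to $t'$ is distributed as $P_{st'}$. Hence $M_v(s,t)$ is an average of the values $M_v(s,t')$. One such $t'$ has $M_v(s,t')\ge M_v(s,t)$, and it satisfies $d(s,t')<d(s,t)$.

Repeat until the second node is an out-neighbor of $v$. Then apply the same argument to the first node, in the reversed graph. This ends at a seed. Read backwards, the steps are extensions. ∎

The exact subspace $H_v$ is built by best-first search. Evaluate the seeds and put them in a priority queue. Then repeat the following $\theta$ times, or until the queue is empty: move the pair of largest $\tilde M_v$ to $H_v$, and evaluate and insert those of its extensions that have not been seen.

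**Lemma 3.** *The search evaluates $O(\theta)$ pairs, and every pair outside $H_v$ has $M_v(s,t)\le2B(v)/\theta$.*

*Proof.* There are at most $\Delta^2$ seeds, and each pair has at most $2\Delta$ extensions.

Let $(s,t)\notin H_v$ have value $\mu>0$, and take the sequence of Lemma 2. At every step, its first pair that is not yet in $H_v$ is in the queue. So the queue never empties, and each of the $\theta$ selected pairs has $\tilde M_v\ge(1-\eta)\mu$. Since $\eta\le1/3$, each has $M_v\ge\mu/2$. Therefore $B(v)\ge\theta\mu/2$. ∎

### B. Estimation in the approximate subspace

Sampling sources alone would not suffice, because one source may carry many small contributions. We sample at both ends.

Choose $S,T\subseteq V$ by putting each node in each set independently with probability $p$. Let

$$a_s=1-\frac{\mathbf 1[s\in S]}p,\qquad b_t=1-\frac{\mathbf 1[t\in T]}p,$$

and define

$$\hat B(v)=\frac1p\sum_{s\in S}\sum_tb_tM_v(s,t)+\frac1p\sum_{t\in T}\sum_sM_v(s,t)+\sum_{(s,t)\in H_v}a_sb_t\,\tilde M_v(s,t).\tag{1}$$

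The first two terms are computed for all targets at once by $|S|+|T|$ Brandes passes.

**Lemma 4.** $\mathbb E\,(\hat B(v)-B(v))^2\le\dfrac{3(1-p)^2}{p^2\theta}\,B(v)^2.$

*Proof.* The coefficient of $M_v(s,t)$ in the first two terms of (1) is

$$(1-a_s)b_t+(1-b_t)=1-a_sb_t.$$

Put $R=M_v-\tilde M_v$ on $H_v$ and $R=M_v$ elsewhere. Then

$$B(v)-\hat B(v)=\sum_{s,t}R(s,t)\,a_sb_t.$$

The variables $a_s,b_t$ are independent, with mean zero and variance $(1-p)/p$. Products $a_sb_t$ of distinct pairs are therefore orthogonal, even when the pairs share a node. The mean squared error is $((1-p)/p)^2\sum R(s,t)^2$.

By Lemma 3, the pairs outside $H_v$ contribute at most $2B(v)^2/\theta$ to this sum. The pairs in $H_v$ contribute at most $\eta^2B(v)^2\le B(v)^2/\theta$. ∎

### C. Correctness and complexity

> **Algorithm 1.**
> 1. Build $H_v$ for every $v\in A$.
> 2. Set $p=\min\{1,\,4/(\epsilon\sqrt\theta)\}$.
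> 3. Compute (1) for $O(\log n)$ independent choices of $(S,T)$.
> 4. Return the median estimate of each target.

**Theorem 5.** *On a network of bounded degree, Algorithm 1 returns an ε-estimation w.h.p. It evaluates pairs in $O(\theta)$ rounds of $O(k)$ pairs each, and its other work takes time*

$$\tilde O\bigl(n+k\theta+n^2/(\epsilon\sqrt\theta)\bigr).$$

*In particular, if a path query takes time $q\le n$, then an ε-ranking of $A$ can be computed w.h.p. in $\tilde O((n^4kq/\epsilon^2)^{1/3})$ time.*

*Proof.* If $B(v)=0$ or $p=1$, then (1) is exact. Otherwise, by Lemma 4 and Chebyshev's inequality, one estimate misses $(1\pm\epsilon)B(v)$ with probability at most $3/16$. So w.h.p. all medians are correct.

The $k$ searches can advance in parallel, one step per round. Each repetition uses $2pn$ Brandes passes in expectation and $O(n+k\theta)$ further operations. For the last claim, take $\theta=9\lceil(n^2/(\epsilon kq))^{2/3}\rceil$. ∎

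Combining Theorem 5 with Lemma 1, for $k=n$, gives the following.

**Corollary 6.** *All nodes of a bounded-degree network can be ε-ranked w.h.p.*

1. *in $\tilde O(n^{5/3}w^{1/3}\epsilon^{-2/3})$ time, given a tree decomposition of width $w$;*
2. *in $\tilde O\bigl(n^{2-\frac{1-\alpha}{3-2\alpha}}\epsilon^{-2/3}\bigr)$ time, given an $(r,\alpha)$-division with $r=\lceil n^{1/(3-2\alpha)}\rceil$.*

The exponent in (2) is $7/4$ for $\alpha=1/2$. It is $9/5$ for $\alpha=2/3$, the separator exponent of three-dimensional grids.

## IV. Ranking a Node Subset at Small Treewidth

Algorithm 1 pays for searches of the whole network. We now use an elimination forest of depth $L$ to split the centralities into sums that can be estimated from individual queries.

### A. Sample space for a subset

Let $X$ consist of the targets, their neighbors, and all ancestors of these nodes. Then $|X|=O(kL)$, and $X$ is closed under taking ancestors. The *entry* of a path is its first node in $X$, if it has one.

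The part of a path before its entry $x$ lies in $V_x$. To see this, suppose that the part is nonempty and let $z$ be its top. Since $z\notin X$, no node of $V_z$ is in $X$. As $x$ is adjacent to a node of $V_z$ and lies outside $V_z$, it is an ancestor of $z$.

Fix $x\in X$ and a proper ancestor $c$ of $x$. For $s\in V_x$ and $t\in V$, define

$$f_s(t)=\Pr[P_{st}\text{ has entry }x\text{ and top }c],$$

$$F(x,c)=\sum_{s\in V_x}\sum_{t\ne c}f_s(t),\qquad F_0(x,c)=\sum_{s\in V_x}f_s(c).$$

Since $c\in X$, such a path visits $x$ before $c$. Let $K'(s,x)$ be the (length, count) pair for the paths from $s$ to $x$ whose only node in $X$ is $x$. One search in each $G[V_x]$ gives all these pairs, in $\tilde O(nL)$ total time. Now form

$$K'(s,x)\otimes K_c(x,c)\otimes K_c(c,t).\tag{2}$$

If its length is $d(s,t)<\infty$, then $f_s(t)$ is its count divided by $\sigma_{st}$. Otherwise $f_s(t)=0$. By Lemma 1, one value $f_s(t)$ costs $O(L)$ time.

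**Lemma 7.** *Given $(1\pm\epsilon)$-approximations of all $F(x,c)$ and $F_0(x,c)$, in $G$ and in the reversed graph, an ε-estimation for $A$ can be computed in $\tilde O(nL)$ time.*

*Proof.* Let $v\in A$ be an inner node of a path. It lies before the top, at the top, or after the top. Its predecessor belongs to $X$, so the entry comes strictly before $v$.

By the product form (2), conditioned on entry $x$ and top $c$, the segment from $x$ to $c$ is a uniformly random shortest path in $G[V_c]$. Let $\varphi_c(x,v)$ be the probability that $v$ is an inner node of this segment. The first two cases contribute

$$\sum_{x,c}\varphi_c(x,v)\bigl(F(x,c)+F_0(x,c)\bigr)\qquad\text{and}\qquad\sum_xF(x,v)$$

to $B(v)$. The third case is the first case in the reversed graph.

All coefficients are nonnegative, so relative errors are preserved. For each $c$, one Brandes pass in $G[V_c]$ computes the sum over $x$ for every $v$. ∎

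**Lemma 8.** *For fixed $x$ and $c$, the following hold.*

1. *$f_s(t)\le f_x(t)$ for all $s$ and $t$.*
2. *If $f_s(t)>0$, there is a directed path from $c$ to $t$ on which $f_s\ge f_s(t)$.*

*Proof.* (1) Conditioned on $P_{st}$ visiting $x$, its remaining part is distributed as $P_{xt}$. The event defining $f_s(t)$ requires this part to have top $c$, which has probability $f_x(t)$.

(2) Let $t\ne c$. Deleting $t$ from a path with entry $x$ and top $c$ changes neither its entry nor its top. Conditioning on the node $t'$ before $t$ shows that $f_s(t)$ is at most an average of values $f_s(t')$ with $d(s,t')<d(s,t)$. Move to a node $t'$ of largest value and repeat. The process can stop only at $c$. ∎

### B. Estimating the sums

For a threshold $\lambda>0$, put $E_s=\{t\ne c:f_s(t)\ge\lambda\}$. By Lemma 8(1), every $E_s$ is contained in $E_x$. By Lemma 8(2) and the degree bound, a search from $c$ lists $E_s$ with $O(1)$ evaluations per element. These are the only two properties we need.

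We use the following form of the Chernoff bound. A sum of independent terms in $[0,u]$ with total mean $\mu$ deviates from $\mu$ by more than $\gamma(\mu+uJ)$ with probability at most $2e^{-\gamma^2J/3}$, for $0<\gamma\le1$.

**Lemma 9.** *Let $E_1,\dots,E_r\subseteq V$, with $r\le n$, all be contained in $E_1$. Suppose that a membership test costs one operation, and that $\min\{j,|E_s|\}$ elements of $E_s$ can be listed in $O(1+\min\{j,|E_s|\})$ operations. Then $N=\sum_s|E_s|$ can be estimated within a factor $1\pm\epsilon$ w.h.p. using $\tilde O((r+\sqrt n)/\epsilon^4)$ operations.*

*Proof.* Write $e_s=|E_s|$ and $N_g=\sum_s\min\{e_s,g\}$. Set

$$\gamma=\frac{\epsilon}{42(\log_2n+3)},\qquad J=\Theta(\gamma^{-2}\log n).$$

First find $\tau\in[e_1/2,\,2e_1]$. Listing gives $e_1$ exactly if $e_1\le\sqrt n$. Otherwise, testing each node with probability $\min\{1,J/\sqrt n\}$ gives such a $\tau$ w.h.p. If $e_1=0$, return zero. Compute $N_1$ exactly in $O(r)$ operations.

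*The procedure.* Process the powers of two $g=1,2,4,\dots$ up to $2\tau$. Step $g$ turns an estimate $\tilde N_g$ into an estimate $\tilde N_{2g}$ by adding an estimate of

$$N_{2g}-N_g=\sum_s\psi(e_s),\qquad\psi(z)=\min\{\max\{z-g,0\},\,g\}.$$

At the last step $2g>e_1$, so $N_{2g}=N$.

Put $Y=\tilde N_g+\tau$, and draw $R=\lceil Jrg/Y\rceil$ indices independently and uniformly. For each drawn index $s$, obtain a value $\hat e_s$ as follows.

- If $g\le\sqrt n$, compute $\hat e_s=\min\{e_s,2g\}$ by listing.
- If $g>\sqrt n$, use a set $Q$, drawn once for this step, that contains each node independently with probability $\pi=\min\{1,J/g\}$. Discard the nodes of $Q$ outside $E_1$. Test the remaining nodes against $E_s$, and put $\hat e_s=|Q\cap E_s|/\pi$.

Add $(r/R)\sum\psi(\hat e_s)$, summed over the drawn indices, to $\tilde N_g$.

*Accuracy.* Assume inductively that $|\tilde N_g-N_g|\le(N_g+\tau)/2$. Then $Y$ lies between $\frac12(N_g+\tau)$ and $\frac32(N_g+\tau)$. For the analysis, define $\hat e_s$ for every $s$, whether drawn or not.

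In the first case, $\psi(\hat e_s)=\psi(e_s)$. In the second case, w.h.p. $|\hat e_s-e_s|\le\gamma(e_s+g)$ for every $s$. Then $\psi(\hat e_s)=\psi(e_s)$ if $e_s\le g/2$ or $e_s\ge4g$. For the other indices the difference is at most $5\gamma g\le10\gamma\min\{e_s,g\}$.

Thus $\mu=\sum_{s=1}^r\psi(\hat e_s)$ is within $10\gamma N_g$ of $N_{2g}-N_g$. Since $N_{2g}\le2N_g$, we also have $\mu\le2N_g$.

Each sampled term is at most $rg/R\le Y/J$. So, given $Q$, the sampled sum is within $\gamma(\mu+Y)$ of $\mu$ w.h.p. The step therefore adds an error of at most $14\gamma(N_g+\tau)$.

There are at most $\log_2n+3$ steps, and $N_g$ is nondecreasing. The error accumulated through step $g$ is thus at most $(\epsilon/3)(N_g+\tau)$. This maintains the induction. At the end it is at most $\epsilon N$, because $\tau\le2e_1\le2N$.

*Cost.* Since $g\le2\tau\le2Y$, we have $R=O(Jr)$. In the first case the expected cost of the step is

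$$O\bigl(R(1+N_{2g}/r)\bigr)=O\bigl(Jr+g+JgN_{2g}/Y\bigr)=O\bigl(J(r+\sqrt n)\bigr).$$

In the second case, drawing and filtering $Q$ costs $O(J\sqrt n)$ and leaves $O(J\tau/g)$ nodes in expectation. The tests cost

$$O\bigl((1+Jrg/Y)\cdot J\tau/g\bigr)=O(J\sqrt n+J^2r).$$

Summing over the steps proves the lemma. ∎

### C. Correctness and complexity

**Theorem 10.** *Given a bounded-degree network with an elimination forest of depth $L$, an ε-estimation and an ε-ranking of any $k$ targets can be computed w.h.p. in time*

$$\tilde O\bigl((n+k\sqrt n)\,L^3/\epsilon^5\bigr).$$

*Given a tree decomposition of width $w$, the same bound holds with $w$ in place of $L$.*

*Proof.* Fix $(x,c)$, and compute $F_0(x,c)$ exactly with $|V_x|$ evaluations.

By Lemma 8, the largest term $\mu$ of $F(x,c)$ is the maximum of $f_x$ over the out-neighbors of $c$. If $\mu=0$, then $F(x,c)=0$. Otherwise put $\lambda_i=\mu(1+\epsilon)^{-i}$, and let $I=O(\epsilon^{-1}\log n)$ be the first index with $\lambda_I\le\epsilon\mu/n^2$. Let $N(\lambda)$ be the number of terms of $F(x,c)$ that are at least $\lambda$, and consider

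$$\sum_{0\le i<I}(\lambda_i-\lambda_{i+1})\,N(\lambda_i).$$

A term of value $f$ contributes between $f/(1+\epsilon)-\lambda_I$ and $f$ to this sum. There are at most $n^2$ terms and $F(x,c)\ge\mu$, so the sum lies between $(1-2\epsilon)F(x,c)$ and $F(x,c)$.

Lemma 9 estimates each $N(\lambda_i)$. Hence $\tilde O((|V_x|+\sqrt n)/\epsilon^5)$ evaluations give $F(x,c)$ within a factor $1\pm O(\epsilon)$.

There are $O(kL^2)$ pairs $(x,c)$, and the sum of $|V_x|$ over them is at most $nL^2$. Each evaluation costs $O(L)$. Repeat in the reversed graph, apply Lemma 7, and rescale $\epsilon$. ∎

For polylogarithmic treewidth and constant $\epsilon$, up to $\sqrt n$ targets are thus ranked in near-linear time, and the whole network in $\tilde O(n^{3/2})$ time.

## V. Lower Bounds

### A. The cost per target

The OV problem asks whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, with one vector from each set. We use the hypothesis that, for $d=\Theta(\log^2N)$, no randomized word-RAM algorithm solves it in $O(N^{2-\kappa})$ time for any $\kappa>0$. This follows from randomized SETH [18].

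**Theorem 11.** *Fix $1/2<\gamma\le1$ and $\kappa>0$. Under the OV hypothesis, no algorithm computes a 1-ranking of at most $n^\gamma$ targets in $O(n^{\gamma+1/2-\kappa})$ time. This holds for undirected unweighted networks of maximum degree four, given with an elimination forest of polylogarithmic depth.*

*Proof.* Take vector sets $\mathcal A$ and $\mathcal B$ of sizes $k=2^{D_A}$ and $z=2^{D_B}$, where $k$ is the largest power of two not exceeding $z^{2\gamma}$. Pad the dimension to $d=2^{D_C}\ge2$. Put

$$R=2D_A+1,\qquad S=2(D_B+D_C),\qquad H=D_A+D_B+2D_C+S.$$

The network consists of a base, two towers and pendant trees.

*The base.* For each $a\in\mathcal A$, create a cycle through the nodes $v_a,x_a,\ell_a,q'_a,r_a,y_a$, in this order. Its six segments have lengths $1,R,2,2,R,1$. Join a further node $q_a$ to $x_a$ and to $y_a$ by paths of length 2.

Add two complete binary trees of depth $D_A$ with a common root. One has the leaves $q_a$, and the other has the leaves $q'_a$. The targets are the nodes $v_a$. We call $\ell_a$ a *left port* and $r_a$ a *right port*.

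*The left tower.* Create a node for each $b\in\mathcal B$. Make every $\ell_a$ and every $b$ the root of a *private* complete binary tree with $d$ leaves. For each coordinate $i$ that equals 1 in some vector of each set, do the following.

- Take a complete binary tree with leaves indexed by $\mathcal A$. Keep only the paths from its root to the leaves $a$ with $a_i=1$.
- Identify each such leaf with leaf $i$ of the private tree of $\ell_a$.
- Build and attach a tree for $\mathcal B$ in the same way.
- Join the two roots by a path of length $S$, called a *stem*.

This tower has levels $0,\dots,H$, with the left ports at level 0 and $\mathcal B$ at level $H$. Its edges join consecutive levels. A rising path from $\ell_a$ to $b$ exists exactly when $a$ and $b$ are not orthogonal.

*The right tower.* Take one complete binary tree whose leaves are the right ports and one whose leaves are the nodes of $\mathcal B$. Join their roots by a stem of length $S+2D_C-1$. In this tower, $\mathcal B$ lies at level $H-1$.

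*Pendant trees.* Join each $b$ by an edge to the root of its own balanced binary tree with $Z$ nodes, where $Z$ is fixed below.

All trees indexed by the same set use the same leaf order. The maximum degree is four.

*Distances to ports.* Consider the first port on a path from $x_a$. The path reaches $\ell_a$ directly in $R$ steps, or $r_a$ through $v_a$ in $R+2$ steps. Every other route to a first port takes at least $R+3$ steps. Distinct ports are at distance at least 2, and a left and a right port are at distance at least 4. It follows that:

- $\ell_a$ is the only left port within distance $R+1$ of $x_a$;
- the route through $v_a$ to $r_a$ is the only path of length at most $R+2$ from $x_a$ to a right port.

Moreover, by way of the common root, every $q'_{a'}$ is within distance $R+1$ of both $x_a$ and $y_a$. So every port is within distance $R+3$ of both.

*Case 1: $a$ is orthogonal to some $b$.* The route from $x_a$ to $b$ through $v_a$ and the right tower has length $R+H+1$. Take any path from $x_a$ to $b$ that is no longer, and consider its last port.

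Suppose that it is a left port. At least $H$ steps remain, so the port is $\ell_a$ and at most $H+1$ steps remain. Nodes of $\mathcal B$ are not adjacent, so $b$ is the first of them reached from there. By parity the path rises in every step. This contradicts orthogonality.

So the last port is a right port. At least $H-1$ steps remain, and hence the port is reached within $R+2$ steps, through $v_a$. All shortest paths from $x_a$ to the pendant tree of $b$ therefore contain $v_a$, and $B(v_a)\ge Z$.

*Case 2: $a$ is orthogonal to no $b$.* Let $P$ be a shortest path with inner node $v_a$. Its *right half* is the subpath that starts with $x_a,v_a,y_a$ and continues to an end of $P$. Its *left half* starts with $y_a,v_a,x_a$ and continues to the other end. Both halves are shortest paths, which restricts them in three ways.

1. A half cannot continue to $q_a$, which it would reach in 4 steps instead of 2. It cannot continue to $q'_a$, which it would reach in $R+4$ steps instead of at most $R+1$. So it can leave the part of the base belonging to $a$ only by entering its tower, at step $R+2$.
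2. A half cannot reach $\mathcal B$. The right half would need at least $R+H+1$ steps, whereas $d(x_a,b)\le R+H$ through the left tower. The left half would need at least $R+H+2$ steps, whereas $d(y_a,b)\le R+H-1$.
3. A node at level $j$ of a non-private tower tree or of a stem can be reached from some port by a rising path. It is therefore within distance $R+3+j$ of both $x_a$ and $y_a$. After a downward step, a half would need at least $R+4+j$ steps to reach it. So a half can step downward only inside the private tree of some $b$, and it cannot leave that tree afterwards.

Each end of $P$ is consequently of one of two kinds. A *near* end lies in the part of the base belonging to $a$, in the private tree of $\ell_a$, above leaf $a$ in a tower tree indexed by $\mathcal A$, or on a stem. There are $O(dH)$ such nodes. A *far* end lies in a tower tree indexed by $\mathcal B$ or in the private tree of some $b$. There are $O(dz)$ such nodes.

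The two ends cannot both be far. If they were, $P$ would contain two stems and have length at least $2S$. But a far node of the left tower is within distance $D_B+D_C$ of some $b$, and $b$ is within distance $2D_B$ of every far node of the right tower. Since $3D_B+D_C<2S$, this is impossible.

Hence $B(v_a)\le Cd^2H(H+z)$ for an absolute integer constant $C$. Set $Z=3Cd^2H(H+z)$.

*Size and depth.* With $d$ polylogarithmic in $z$, we have $z^2\le n=\tilde O(z^2)$, so $k\le n^\gamma$.

To build an elimination forest, first remove the $O(dH)$ inner nodes of the stems. Removing the $O(d)$ roots of the trees indexed by $\mathcal A$ then splits that side into two halves. After $D_A$ such rounds, only parts with $O(d+H)$ nodes remain. The side of $\mathcal B$ is treated likewise, and the pendant trees have logarithmic depth. The total depth is $O(dH)$.

*The reduction.* In a 1-ranking, every target of Case 1 precedes every target of Case 2. Testing the first-ranked vector against $\mathcal B$ therefore decides whether an orthogonal pair exists.

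Given an OV instance of size $N$, choose $z=\Theta(\sqrt N)$ with $z^2\le N$. Split it into $O(N^2/(kz))$ instances of the above shape, padding with repeated vectors. We may assume $\kappa\le\gamma-1/2$. Each instance is then built and solved in $\tilde O(kz^{1-2\kappa})$ time. The total is $\tilde O(N^{2-\kappa})$, contrary to the hypothesis. ∎

These networks have diameter $O(\log n)$, so their path counts have $O(\log n)$ bits. The algorithm of Theorem 10 compares ratios of such counts with thresholds, and then combines nonnegative estimates. It therefore needs only $O(\log n)$-bit precision on them, and the two bounds match on the word RAM.

### B. Ranking is as hard as routing

Consider two problems on directed networks of bounded degree with polynomially bounded positive integer lengths.

- **Rank:** compute an ε-ranking of all nodes.
- **Pairs:** given $n$ pairs $(s_i,t_i)$, compute each $d(s_i,t_i)$ exactly and each $\sigma_{s_it_i}$ within a factor $1\pm\epsilon$.

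Call a problem *truly subquadratic* if, for every degree bound and every polynomial length bound, it can be solved w.h.p. in $O(n^{2-\kappa}\epsilon^{-c})$ time for some constants $\kappa,c>0$.

**Theorem 12.** *On these networks, Rank is truly subquadratic if and only if Pairs is.*

*Proof.* Suppose that Pairs is truly subquadratic. Counts with relative error $\theta^{-1/2}/4$ give evaluations with $\eta\le\theta^{-1/2}$. Each round of Theorem 5 takes $O(1)$ calls to Pairs. So Rank takes time

$$\tilde O\bigl(n^{2-\kappa}\theta^{1+c/2}+n\theta+n^2/(\epsilon\sqrt\theta)\bigr).$$

Take $\theta$ to be a sufficiently small power of $n$.

Conversely, suppose that Rank is truly subquadratic. We may assume that $\epsilon$ is below a small constant.

*Preparation.* Give each pair a new source of in-degree zero and a new sink of out-degree zero. Connect them to the original endpoints through binary in-trees and out-trees. After each new source, insert a chain of $\lceil\log_2(1/\epsilon)\rceil$ diamonds, each of which doubles the number of paths.

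This changes distances and counts by known amounts, keeps the degree bounded, and multiplies the size by $O(\log n)$. We may thus assume that the $s_i$ are distinct sources, the $t_i$ are distinct sinks, and each $\sigma_i=\sigma_{s_it_i}$ is either zero or at least $1/\epsilon$. Let $h$ be an integer parameter, and put $U=\lceil2\Delta^h/\epsilon\rceil$.

*Large counts.* Sample a set $X$ at rate $\Theta(h^{-1}\log n)$. Two searches from each $x\in X$ give $K(x,\cdot)$ and $K'(\cdot,x)$, where $K'$ again describes the paths whose only node in $X$ is their last. Once $d(s_i,t_i)$ is known, the pair

$$\bigoplus_{x\in X}K'(s_i,x)\otimes K(x,t_i)$$

gives the number $\sigma_i^X\le\sigma_i$ of shortest paths that meet $X$. This takes $\tilde O(n^2/h)$ time in total.

At most $\Delta^h$ paths from $s_i$ have at most $h$ nodes. Each longer path meets $X$ w.h.p. By Markov's inequality, w.h.p. at most an $\epsilon/2$ fraction of the shortest paths of each pair are longer and avoid $X$. Hence $\sigma_i^X\ge(1-\epsilon)\sigma_i$ whenever $\sigma_i\ge U$.

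It remains to find the distances and to approximate $\min\{\sigma_i,U\}$. The larger of this approximation and $\sigma_i^X$ is then within a factor $1\pm O(\epsilon)$ of $\sigma_i$.

*Comparisons.* For any integer $1\le W\le U$, there is a layered two-terminal network of bounded degree with exactly $W$ paths and at most $g=O(\log U)$ nodes. To build it, read the bits of $W$ from the top. Double the count with a diamond at each bit, and add one path from a parallel track when the bit is 1. Multiply all lengths in $G$ by $2(g+2)$.

To test values $(\ell_i,W_i)$, add a node $v_i$, an edge $s_i\to v_i$, and such a network with $W_i$ paths from $v_i$ to $t_i$. Give that network unit lengths, and choose the length of $s_i\to v_i$ so that all new routes have length $\ell_i$. Also attach a directed path of $D$ nodes ending at $s_i$ and one of $D$ nodes starting at $t_i$, where $D=2\lceil g/\epsilon\rceil$.

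Because the $s_i$ were sources and the $t_i$ were sinks, tests for different pairs do not interact. We get

$$B(v_i)=D^2\phi_i+Dg_i,\qquad
\phi_i=\begin{cases}1&\text{if }\ell_i<d(s_i,t_i),\\ W_i/(W_i+\sigma_i)&\text{if }\ell_i=d(s_i,t_i),\\ 0&\text{if }\ell_i>d(s_i,t_i),\end{cases}$$

where $g_i\le g\le\epsilon D$ counts the nonterminal nodes of the added network.

Add a separate directed path with a reference node that has $D$ nodes before it and $D/2$ after it. Its betweenness is $D^2/2$. One ε-ranking compares every $\phi_i$ with $1/2$, and the outcome is correct unless $\phi_i=1/2\pm O(\epsilon)$.

First run a binary search over the odd multiples $\ell_i$ of $g+2$. Here $\phi_i\in\{0,1\}$, so $O(\log n)$ calls determine all distances, including the infinite ones.

Then, for the reachable pairs, set $\ell_i=d(s_i,t_i)$ and run a binary search over $W_i$. Each comparison of $W_i$ with $\sigma_i$ is correct unless $W_i=(1\pm O(\epsilon))\sigma_i$. Since $\sigma_i\ge1/\epsilon$, after $O(\log U)$ calls we know $\min\{\sigma_i,U\}$ within a factor $1\pm O(\epsilon)$.

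The total time is $\tilde O(n^2/h)+\tilde O(h\,(nh)^{2-\kappa})\,\epsilon^{-O(1)}$. Take $h$ to be a sufficiently small power of $n$, and rescale $\epsilon$. ∎

## VI. Conclusion

In a network of bounded degree, growing the exact subspace outward from the 2-hop paths turns sample space partitioning into a ranking method with a guarantee for every node. All it needs is a fast way to answer path queries. For directed networks with polynomially bounded integer lengths, a fast way to answer a batch of such queries, with approximate counts, is also necessary. At polylogarithmic treewidth and constant $\epsilon$, ranking $k$ nodes takes $\tilde O(n+k\sqrt n)$ time, and the term $k\sqrt n$ is optimal up to subpolynomial factors under the OV hypothesis.

The exponents of Corollary 6 are not shown to be optimal, and neither is the dependence on $w$ and $\epsilon$ in Theorem 10. Whether every bounded-degree network can be ranked in truly subquadratic time remains open. In the setting of Theorem 12, this is the same question as whether Pairs is truly subquadratic.
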